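# The supports of quasi-geometric infinitely divisible distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution on $\mathbf R_+$ is quasi-geometric infinitely divisible if, for some intensity, the Poisson mixture that it generates is geometrically infinitely divisible. We determine which closed sets occur as supports of such distributions. Apart from $\{0\}$, they are the unbounded sets whose gaps pass a multiscale summability test. The squares and the primes occur, and $\{\exp(n^\beta):n\ge1\}$, $\beta>0$, occurs if and only if $\beta<1/2$. In general the answer depends on the arrangement of the gaps as well as on their sizes. If a set occurs, then the quasi-geometric infinitely divisible distributions are dense, in total variation, among all distributions with that support. We also show that the quasi-infinitely divisible distributions of Puri and Goldie need not pass the test.

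*Keywords and Phrases:* Poisson mixture, support, renewal sequence, subadditive function, moment sequence.

*AMS Subject Classification:* 60E07

## 1. Introduction

A distribution on $\mathbf Z_+=\{0,1,2,\dots\}$ is geometrically infinitely divisible (g.i.d.), in the sense of Klebanov et al. (1984), exactly when its probability generating function (pgf) can be written
$$P(z)=\bigl(1+c(1-Q(z))\bigr)^{-1},\tag{1.1}$$
with $c\ge0$ and $Q$ a pgf vanishing at $0$. Let $F$ be a distribution on $\mathbf R_+=[0,\infty)$ with Laplace–Stieltjes transform $\phi$, and let $\lambda>0$. The $\lambda$-Poisson mixture generated by $F$ has pgf $\phi(\lambda(1-z))$. Puri and Goldie (1979) call $F$ $\lambda$-quasi-infinitely divisible ($\lambda$-q.i.d.) if this mixture is infinitely divisible (i.d.). Bouzar (2021) calls $F$ $\lambda$-quasi-geometric infinitely divisible ($\lambda$-q.g.i.d.) if the mixture is g.i.d. We write $\mathcal G_\lambda$ for the latter class, and call the members of $\mathcal G_*=\bigcup_{\lambda>0}\mathcal G_\lambda$ q.g.i.d. Bouzar gave analytic characterizations and closure properties of these classes, and showed that they decrease to the g.i.d. distributions on $\mathbf R_+$ as $\lambda\to\infty$.

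The supports of i.d. distributions on $\mathbf R_+$ are well understood. They are translates of closed additive semigroups; see Tucker (1975), Steutel and van Harn (2004, Chapter III) and Pakes and Satheesh (2013). In the nondegenerate case, therefore, the gaps have bounded length. It has long been known that an i.d. Poisson mixture can have a mixing distribution that is not i.d. (Shanbhag and Westcott (1977), Puri and Goldie (1979)), so one cannot expect the semigroup structure to survive. Moreover, mixing hides the gaps: unless $F=\delta_0$, the mixture charges every point of $\mathbf Z_+$. It is then natural to ask which sets can be the support of a q.g.i.d. distribution. To our knowledge this has not been considered.

We give a complete answer (Theorem 3.5). Place the mass $(b-a)^2/b$ at the right endpoint of each gap $(a,b)$ with $b\ge1$. A closed set other than $\{0\}$ is the support of a q.g.i.d. distribution if and only if it is unbounded and this mass can be divided among levels $i=0,1,\dots$ as follows: level $i$ lies in $[2^i,\infty)$, its average density on each interval of length $2^i$ is at most $c_i$, and $\sum c_i<\infty$. For such a set, every intensity $\lambda$ can be attained if and only if the set contains $0$. Section 2 proves necessity and Section 3 sufficiency. Section 4 derives tests in terms of the relative lengths $\epsilon=(b-a)/b$. For an unbounded set, $\sum\epsilon^2<\infty$ is sufficient and $\sum\epsilon^2/\log(e/\epsilon)<\infty$ is necessary. Each of these is the exact condition for a natural family of sets. Section 5 shows that q.i.d. distributions can have much larger gaps.

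Some of the tools are borrowed. Passing between a log-convex sequence and its associated function is a classical device in the theory of Denjoy–Carleman classes (Mandelbrojt (1952)); see Schindl (2021) for subadditivity-like properties of that function. The measure in Lemma 3.3 is modelled on Bang's construction in the same theory. Convolution bounds such as (3.3) are familiar from Chover et al. (1973).

We now fix notation. For a measure $\mu$ on $\mathbf R_+$ put
$$m_n(\mu)=\int x^n\,\mu(dx),\qquad u_n(\mu)=\frac{m_n(\mu)}{n!},\qquad U(z)=\sum_{n\ge0}u_n(\mu)z^n .$$
Given $F$ and $\lambda$, take
$$\mu(dx)=e^{-\lambda x}F(dx)/\phi(\lambda).\tag{1.2}$$
This distribution has the same support as $F$, and $\phi(\lambda(1-z))=\phi(\lambda)U(\lambda z)$. By (1.1),
$$F\in\mathcal G_\lambda\iff 1-1/U\text{ has nonnegative Taylor coefficients}\tag{1.3}$$
(compare Lemma 3.1 of Bouzar (2021)). In that case $\lambda^nu_n$ is the probability that a terminating renewal process visits $n$. Hence
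$$u_{n+k}\ge u_nu_k,\qquad u_1^n\le u_n\le\lambda^{-n}.\tag{1.4}$$
Multiplying a random variable by $s>0$ takes $\mathcal G_\lambda$ to $\mathcal G_{\lambda/s}$. The letter $C$ denotes constants that may change from line to line.

## 2. A necessary condition on the gaps

Let $S\subset\mathbf R_+$ be closed and unbounded. A *gap* of $S$ is a component $(a,b)$ of $(0,\infty)\setminus S$ with $b\ge1$. Its length is $\ell=b-a$ and its relative length is $\epsilon=\ell/b$. The *gap measure* of $S$ is
$$\Gamma_S=\sum_{\text{gaps}}\frac{\ell^2}{b}\,\delta_b .$$

**Definition 2.1.** For a measure $\Gamma$ on $[1,\infty)$, let $\|\Gamma\|$ be the infimum of $\sum_{i\ge0}c_i$ over all decompositions $\Gamma=\sum_{i\ge0}\Gamma_i$ into nonnegative measures such that
$$\Gamma_i[0,2^i)=0,\qquad \Gamma_i[y,y+2^i)\le c_i2^i\quad\text{for all }y.\tag{2.1}$$
We call $\Gamma_i$ a piece of level $i$ with constant $c_i$. A closed set $S\subset\mathbf R_+$ is *admissible* if it is unbounded and $\|\Gamma_S\|<\infty$.

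The functional $\|\cdot\|$ is monotone, positively homogeneous and countably subadditive. Taking for $\Gamma_i$ the restriction of $\Gamma$ to $[2^i,2^{i+1})$ gives
$$\|\Gamma\|\le2\int x^{-1}\,\Gamma(dx).\tag{2.2}$$

The first step is to attach to a q.g.i.d. distribution a subadditive function that has to bend on every large gap.

**Lemma 2.2.** Let $F\in\mathcal G_\lambda$, $F\ne\delta_0$, have support $S$. Let $m_n$ be the moments of the distribution (1.2), and put
$$h(x)=\log\sum_{n\ge0}\frac{x^n}{m_n},\qquad x\ge0 .$$
Then $S$ is unbounded, $h$ is subadditive, and $\lambda x\le h(x)\le x/u_1$. There are constants $\gamma,C>0$ such that for every gap with $b$ large enough, some integer $n\ge\gamma b$ satisfies
$$0\le h(x)-\log\frac{x^n}{m_n}\le\log(Cb),\qquad b-\ell/2\le x\le b.\tag{2.3}$$

**Proof:** We have $u_1>0$ and $m_n\ge n!\,u_1^n$, so $S$ is unbounded. The bounds on $h$ follow from (1.4). So does subadditivity, because
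$$e^{h(x+y)}=\sum_{j,k\ge0}\frac{x^jy^k}{j!\,k!\,u_{j+k}}\le e^{h(x)}e^{h(y)} .$$

Fix a gap and let $b-\ell/2\le x\le b$. For $k\ge2eb/u_1$ we have $x^k/m_k\le(eb/(ku_1))^k\le2^{-k}$, while the term $k=0$ equals $1$. Thus
$$e^{h(x)}\le Cb\,\max_k\,x^k/m_k .$$
Write $m_k=m_k'+m_k''$ for the contributions of $[0,a]$ and $[b,\infty)$. Then $m'_k/x^k$ is nonincreasing in $k$ and $m''_k/x^k$ is nondecreasing. Let $N$ be the first index with $m_N''\ge m_N'$. It exists because $a<b$ and $[b,\infty)$ has positive mass. We obtain
$$\frac{m_k}{x^k}\ge\frac{m''_N}{x^N}\ge\frac{m_N}{2x^N}\quad(k\ge N),\qquad
\frac{m_k}{x^k}\ge\frac{m'_{N-1}}{x^{N-1}}\ge\frac{m_{N-1}}{2x^{N-1}}\quad(k<N).$$
Let $n$ be the index in $\{N-1,N\}\cap\mathbf Z_+$ that maximizes $b^n/m_n$. Since $b/2\le x\le b$, it follows that $\max_kx^k/m_k\le4x^n/m_n$. This proves (2.3).

At $x=b$, (2.3) yields
$$\lambda b-\log(Cb)\le\log(b^n/m_n)\le n\log\bigl(eb/(nu_1)\bigr),$$
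where the last term is read as $0$ if $n=0$. As $t\log(e/(tu_1))\to0$ when $t\downarrow0$, the ratio $n/b$ is bounded away from $0$ for large $b$. ∎

**Proposition 2.3.** If $F\in\mathcal G_*$ and $F\neq\delta_0$, then the support $S$ of $F$ is admissible.

**Proof:** Let $h$ be as in Lemma 2.2. A dyadic interval is an interval $I=[y,y+r)$ with $r=2^p$, $p\ge0$, and $y\in r\mathbf Z_+$. Put
$$V(I)=h(r)+h(y)-h(y+r)\ge0 .$$
Then $V([0,2^p))=0$. If $I$ has halves $I',I''$ of length $2^p$, then
$$V(I')+V(I'')=V(I)+2^pd_p,\qquad d_p=2\Bigl(\frac{h(2^p)}{2^p}-\frac{h(2^{p+1})}{2^{p+1}}\Bigr).\tag{2.4}$$
Here $d_p\ge0$ and $\sum d_p\le2h(1)$.

We read (2.4) as a conservation law. Each interval produces the amount $2^pd_p$ and passes it to its halves, together with what it has inherited. We split $V$ according to the level at which it was produced. Set $V_i([0,2^p))=0$ for all $i,p\ge0$. If $J$ is a half of $I$ and has length $2^p$, set
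$$V_i(J)=\frac{V(J)}{V(I)+2^pd_p}\Bigl(V_i(I)+2^pd_p\mathbf 1_{\{i=p\}}\Bigr),$$
with $0/0=0$. The two rules are consistent. They define $V_i$ on all dyadic intervals, since each lies in some $[0,2^p)$. Downward induction and (2.4) give:

(a) $\sum_iV_i(J)=V(J)$;

(b) $V_i(J)=0$ unless $|J|\le2^i$ and $J\subset[2^i,\infty)$;

(c) $\sum_JV_i(J)\le2^id_i$ for any family of disjoint dyadic intervals $J$ inside one dyadic interval of length $2^i$.

Call a gap *long* if $\ell\ge b^{2/3}$ and $b\ge b_0$, where $b_0$ is a large constant. For a long gap choose a power of two $r\in(\ell/16,\ell/8]$, and a multiple $y$ of $r$ with $[y-r,y+r]\subset[b-\ell/2,b]$. Put $J_b=[y,y+r)$. These intervals are disjoint. By (2.3),
$$\begin{aligned}
V(J_b)&\ge V(J_b)-V([y-r,y))=2h(y)-h(y-r)-h(y+r)\\
&\ge-n\log(1-r^2/y^2)-2\log(Cb)\ \ge\ \frac{\gamma\ell^2}{256\,b}-2\log(Cb).
\end{aligned}$$
Since $\ell^2/b\ge b^{1/3}$, we can fix $b_0$ so that $V(J_b)\ge\gamma\ell^2/(512b)$ for all long gaps.

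Let $\Gamma_i=\sum V_i(J_b)\delta_b$, the sum being over long gaps. By (b), $V_i(J_b)>0$ implies $b\ge2^i$ and $J_b\subset[b-8\cdot2^i,b]$. So the intervals $J_b$ that contribute to $\Gamma_i[t,t+2^i)$ lie in ten dyadic intervals of length $2^i$. By (c), $\Gamma_i$ satisfies (2.1) with $c_i=10d_i$. By (a), the part of $\Gamma_S$ due to long gaps is at most $(512/\gamma)\sum_i\Gamma_i$, and hence has finite norm.

For the other gaps, $\sum\epsilon^2\le b_0+\sum\ell\,b^{-4/3}<\infty$, and (2.2) applies. ∎

## 3. Characterization of the supports

For the converse we go in the opposite direction: from the gaps to a subadditive function, then to a moment sequence, and finally to a distribution. We first reduce to gap measures of small norm.

**Lemma 3.1.** Let $S$ be admissible and $L=2^p$. Then
$$\|\Gamma_{S/L}\|\le\bigl\|\Gamma_S|_{[L,\infty)}\bigr\|\longrightarrow0\qquad(p\to\infty).$$

**Proof:** The measure $\Gamma_{S/L}$ is $1/L$ times the image of $\Gamma_S|_{[L,\infty)}$ under $x\mapsto x/L$. This operation turns a piece of level $i$ into a piece of level $\max(i-p,0)$ with the same constant. The inequality follows.

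Take a decomposition (2.1) of $\Gamma_S$ with $\sum c_i<\infty$. Fix $q$, and put $\Gamma'=\sum_{i\le q}\Gamma_i$ and $A=\sum_{i\le q}c_i2^i$. For a gap with $b\ge L$,
$$\Gamma'\{b\}\le\min(A,\ell^2/b)\le\ell\sqrt{A/L}.$$
Of the gaps that end in $[y,y+L)$, at most one is not contained in that interval. So $\Gamma'|_{[L,\infty)}$ is a piece of level $p$ with constant $A/L+\sqrt{A/L}$. Hence $\limsup_p\|\Gamma_S|_{[L,\infty)}\|\le\sum_{i>q}c_i$, and $q$ is arbitrary. ∎

**Lemma 3.2.** Let $T\subset\mathbf R_+$ be closed and unbounded, with $\|\Gamma_T\|<1/8$. Then $b\le2a$ for every gap of $T$. There is a subadditive function $f\ge0$ on $\mathbf R_+$, with $f(0)=0$ and $f(x+s)-f(x)\le s/4$ for $x,s\ge0$, such that for every gap and $0<t<1$,
$$f((1-t)a+tb)\ge(1-t)f(a)+tf(b)+t\ell^2/b.\tag{3.1}$$

**Proof:** Take a decomposition (2.1) with $\sum c_i\le1/8$. Then $\ell^2/b\le\sum_{2^i\le b}c_i2^i\le b/8$, so $b\le2a$.

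Let $q_i$ be the workload of a queue with input $\Gamma_i$ and service rate $c_i$, that is,
$$q_i(x)=\sup_{0\le y\le x}\bigl(\Gamma_i(y,x]-c_i(x-y)\bigr).$$
By (2.1), $q_i$ vanishes on $[0,2^i)$ and $0\le q_i\le c_i2^i$. Also $q_i(x+s)\ge q_i(x)-c_is$. Put
$$f_i(x)=2c_i\min(x,2^i)-q_i(x).$$
Then $f_i(x)=2c_ix$ for $x<2^i$, and $c_i2^i\le f_i(x)\le2c_i2^i$ for $x\ge2^i$. In both ranges $f_i(x+s)-f_i(x)\le2c_is$. This inequality gives $f_i(x+s)\le f_i(x)+f_i(s)$ when $s<2^i$, and by symmetry when $x<2^i$. When $x,s\ge2^i$, the same conclusion follows from the two-sided bound. So $f_i$ is subadditive.

On a gap, $q_i(x)=\max(q_i(a)-c_i(x-a),0)$ for $a\le x<b$, and $q_i(b)=q_i(b-)+\Gamma_i\{b\}$. Thus $f_i$ is concave on $[a,b)$ and jumps down by $\Gamma_i\{b\}$ at $b$. It therefore satisfies (3.1) with $\Gamma_i\{b\}$ in place of $\ell^2/b$. Take $f=\sum_if_i$. ∎

**Lemma 3.3.** There is an absolute constant $K\ge1$ with the following property. Every set $T$ as in Lemma 3.2 carries a measure $G$ of mass at most $1$, whose support is a sequence tending to infinity, such that
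$$m_1(G)\ge1/6,\qquad u_n(G)\le8^n\quad(n\ge0),\tag{3.2}$$
$$\sum_{k=1}^{n-1}u_k(G)\,u_{n-k}(G)\le K\,u_n(G)\quad(n\ge2).\tag{3.3}$$

**Proof:** All constants in this proof are absolute. With $f$ from Lemma 3.2 and $\sigma(x)=(\sqrt{1+x}-1)/4$, put
$$w(x)=f(x)+x/8+\sigma(x),\qquad M_n=\sup_{x>0}x^ne^{-w(x)}\quad(n\ge1).$$
Then $w(x+s)-w(x)\le s/2$ and $x/8\le w(x)\le x/2$. Hence $(2n/e)^n\le M_n\le(8n/e)^n$.

*Step 1: the supremum can be taken over $T$.* Let $\Phi(x)=w(x)-n\log x$. This function is nonincreasing on $(0,2n]$, so its infimum is approached on $[2n,\infty)$. Suppose that $x=(1-t)a+tb\ge2n$ lies in a gap. Then $n\le b/2\le a$, and
$$n\bigl(\log x-(1-t)\log a-t\log b\bigr)\le\frac{n\,t(1-t)\ell^2}{2a^2}\le\frac{t\ell^2}{b}.$$
By (3.1) and the concavity of $\sigma$, we get $\Phi(x)\ge(1-t)\Phi(a)+t\Phi(b)$. So we can choose $\xi_n\in T$ with $\xi_n\ge n$ and $\xi_n^ne^{-w(\xi_n)}\ge M_n/2$. Define
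$$G=\sum_{k\ge1}\frac{e^{-w(\xi_k)}}{k(k+1)}\,\delta_{\xi_k}.$$
Its mass is at most $1$, and
$$\frac{M_n}{2n(n+1)}\le m_n(G)\le M_n,\qquad n\ge1.\tag{3.4}$$
This gives (3.2).

*Step 2: subadditivity with a margin.* Put
$$H(n)=\log\frac{n^n}{M_n}=\inf_{x\ge n}\Bigl(w(x)+n\log\frac nx\Bigr).$$
There is $\beta>0$ such that, for $x,y\ge k\ge1$,
$$w(x)+w(y)-w(x+y)\ge2\sigma(k)-\sigma(2k)\ge\beta\sqrt k .$$
The log-sum inequality states that $n\log\frac nx+k\log\frac ky\ge(n+k)\log\frac{n+k}{x+y}$. Therefore
$$H(n+k)\le H(n)+H(k)-\beta\sqrt k,\qquad1\le k\le n.\tag{3.5}$$
Let $E(n)=n-\log u_n(G)$. By (3.4) and Stirling's formula,
$$0\le E(n)-H(n)\le C\log(n+1),\qquad n\ge1.\tag{3.6}$$

*Step 3: removing the logarithmic error.* We claim that
$$E(n+k)-E(n)-E(k)\le C-\tfrac12\beta\sqrt k,\qquad1\le k\le n.\tag{3.7}$$
For $n\le64k^4$ this follows from (3.5) and (3.6). For $n>64k^4$ let $j=\lceil n^{1/4}\rceil$, so that $2jk\le4\sqrt n\le n/2$. The moments $m_n=m_n(G)$ are log-convex, whence
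$$\log\frac{m_{n+k}}{m_n}\ge\frac1{2j}\log\frac{m_n}{m_{n-2jk}} .$$
Also $(n+k)!/n!\le(n+k)^k$ and $n!/(n-2jk)!\ge(n-2jk)^{2jk}$. Consequently
$$E(n+k)-E(n)\le\frac{E(n)-E(n-2jk)}{2j}+k\log\frac{n+k}{n-2jk}.$$
The last term is bounded, since $k\le n^{1/4}$. By (3.5) and (3.6),
$$E(n)-E(n-2jk)\le jH(2k)+C\log(n+1).$$
Hence
$$E(n+k)-E(n)\le\tfrac12H(2k)+C\le H(k)-\tfrac12\beta\sqrt k+C.$$
As $H(k)\le E(k)$, this proves (3.7).

Inequality (3.7) says that $u_k(G)u_n(G)\le Ce^{-\beta\sqrt k/2}u_{n+k}(G)$ for $1\le k\le n$. Summing over the smaller index gives (3.3). ∎

Two measures are called equivalent if they have the same null sets. For a distribution $\nu$ with $\nu[0,D]>0$, let $\nu_D$ denote $\nu$ conditioned on $[0,D]$.

**Lemma 3.4.** Let $\nu$ be a distribution with support $S$. Let $G$ be a discrete measure on $S$ with unbounded support and mass at most $1$. Assume that $u_n(G)\le r^{-n}$ for all $n$ and some $r>0$, and that (3.3) holds for some $K\ge1$. Suppose that
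$$0<\eta\le\frac1{16K},\qquad0<D\le\frac{\eta\,m_1(G)}4,\qquad\nu[0,D]>0 .$$
Then there is a distribution $\mu\ge(1-\eta)\nu_D$, equivalent to $\nu$, such that $e^{\lambda x}\mu(dx)/U(\lambda)$ belongs to $\mathcal G_\lambda$ for all $0<\lambda<r$.

**Proof:** Since $G$ has unbounded support, the functions $x^n/m_n(G)$ tend to $0$ uniformly on bounded sets. They thus form a bounded, equicontinuous family on each bounded set.

Spread the mass of the $k$-th atom of $G$ over a small neighbourhood, proportionally to $\nu$. Choose the neighbourhood so that, for every $n\ge0$, the $n$-th moment changes by at most $2^{-k-1}m_n(G)$. Next, for each $k\ge1$, add a positive multiple of $\nu|_{[k-1,k)}$ whose $n$-th moment is at most $2^{-k-1}m_n(G)$ for every $n\ge0$. Finally divide by $2$. The result is a measure $\rho$, equivalent to $\nu$, with
$$\tfrac14m_n(G)\le m_n(\rho)\le m_n(G),\qquad n\ge0 .$$
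It satisfies (3.3) with constant $4K$.

Put $\mu=(1-\eta\,m_0(\rho))\nu_D+\eta\rho$. For $n\ge1$, Hölder's inequality gives $\eta\,m_n(\rho)\ge(\eta\,m_1(\rho))^n\ge D^n$. Hence $\eta u_n(\rho)\le u_n(\mu)\le2\eta u_n(\rho)$ for $n\ge1$. In particular $U(\lambda)<\infty$ for $\lambda<r$, and
$$\sum_{k=1}^{n-1}u_k(\mu)u_{n-k}(\mu)\le16K\eta^2u_n(\rho)\le u_n(\mu).$$
With $B=U-1$, this means that $B-B^2$ has nonnegative coefficients. The same is then true of
$$1-\frac1U=\frac{B}{1+B}=(B-B^2)\sum_{j\ge0}B^{2j}.$$
Now apply (1.3). ∎

**Theorem 3.5.** For a nonempty closed set $S\subset\mathbf R_+$ other than $\{0\}$, the three statements below are equivalent.

(i) $S$ is the support of a distribution in $\mathcal G_*$.

(ii) $S$ is admissible.

(iii) Every distribution $\nu$ with support $S$ is a limit, in total variation, of distributions in $\mathcal G_*$ that are equivalent to $\nu$.

**Proof:** (i)$\Rightarrow$(ii) is Proposition 2.3. (iii)$\Rightarrow$(i) holds because $S$ is the support of some distribution, and equivalent distributions have the same support.

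(ii)$\Rightarrow$(iii) Let $K$ be the constant of Lemma 3.3. Fix $0<\eta\le1/(16K)$ and $D>\min S$. By Lemma 3.1 there is $L=2^p\ge24D/\eta$ with $\|\Gamma_{S/L}\|<1/8$. Apply Lemma 3.3 to $T=S/L$, and let $G$ be the image of the resulting measure under $x\mapsto Lx$. Then $m_1(G)\ge L/6$ and $u_n(G)\le(8L)^n$, while (3.3) is unchanged.

Lemma 3.4 provides a distribution $\mu$ whose tilts $e^{\lambda x}\mu(dx)/U(\lambda)$, $0<\lambda<1/(8L)$, are q.g.i.d. and equivalent to $\nu$. These tilts converge to $\mu$ in total variation as $\lambda\downarrow0$. Since $\mu\ge(1-\eta)\nu_D$, the distribution $\mu$ is as close to $\nu$ as we wish when $\eta$ is small and $D$ is large. ∎

**Corollary 3.6.** Let $S$ be admissible. Each class $\mathcal G_\lambda$, $\lambda>0$, contains a distribution with support $S$ if and only if $0\in S$.

**Proof:** If $F\in\mathcal G_\lambda$ has support $S$, then $\min S\le u_1\le1/\lambda$ by (1.4). This proves necessity.

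Suppose that $0\in S$. By Lemma 3.1, the set $T=S\cup[0,R]$ has $\|\Gamma_T\|<1/8$ for large $R\in S$. Take the measure given by Lemma 3.3 and delete its atoms in $[0,R]$. As its support is unbounded, the moments are multiplied by positive factors that tend to $1$. We obtain a measure $G$ on $S$ with $u_n(G)\le8^n$ that satisfies (3.3) for some $K$.

Any $\nu$ with support $S$ charges $[0,D]$ for every $D>0$. So Lemma 3.4 gives a member of $\mathcal G_{1/9}$ with support $S$. For general $\lambda$, apply this to $9\lambda S$ and rescale. That set is admissible because statement (i) of Theorem 3.5 is invariant under dilation. ∎

## 4. Series tests and examples

Admissibility lies between two series conditions that differ by a logarithm. The first is the shortness condition of Beurling and Malliavin (1967) for the family of gaps.

**Proposition 4.1.** Let $S\subset\mathbf R_+$ be closed and unbounded, and consider the conditions
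$$\sum_{\text{gaps}}\epsilon^2<\infty,\tag{4.1}$$
$$\sum_{\text{gaps}}\frac{\epsilon^2}{\log(e/\epsilon)}<\infty.\tag{4.2}$$

(i) If (4.1) holds, then $S$ is admissible.

(ii) If $S$ is admissible, then (4.2) holds.

(iii) If the number of gaps ending in $[2^p,2^{p+1})$ is bounded in $p$, then admissibility is equivalent to (4.1).

(iv) If $S=\{x_1<x_2<\cdots\}$ and $x_{n+1}/x_n$ is eventually nonincreasing, then admissibility is equivalent to (4.2).

**Proof:** Part (i) follows from (2.2). For (ii) and (iii), take a decomposition (2.1) with $c_i>0$ and $\sum c_i<\infty$. Put $s_i=\int x^{-1}\Gamma_i(dx)$, so that
$$\sum_{\text{gaps}}\epsilon^2=\sum_is_i.\tag{4.3}$$

(ii) For $k\ge0$ we have $\Gamma_i[2^{i+k},2^{i+k+1})\le c_i2^{i+k}$. An atom of $\Gamma_i$ in this interval has mass at most $\min(c_i2^i,\ell^2/b)\le\ell\sqrt{c_i2^{-k}}$, and the corresponding gaps have total length at most $2^{i+k+1}$. Thus
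$$s_i\le\sum_{k\ge0}\min\bigl(c_i,\,2\sqrt{c_i2^{-k}}\bigr)\le Cc_i\log(e+1/c_i).$$
Fix a gap. The levels with $c_i\le\epsilon^2/4$ contribute at most $\sum_{2^i\le b}2^i\epsilon^2/4\le\epsilon^2b/2$ to its mass $\Gamma_S\{b\}=\epsilon^2b$. For every other level, $\log(e+1/c_i)\le2\log(e/\epsilon)$. Therefore
$$\sum_{\text{gaps}}\frac{\epsilon^2}{\log(e/\epsilon)}\le4\sum_i\frac{s_i}{\log(e+1/c_i)}\le C\sum_ic_i<\infty .$$

(iii) If at most $M$ gaps end in each interval $[2^p,2^{p+1})$, then $s_i\le\sum_{p\ge i}Mc_i2^{i-p}=2Mc_i$. Now use (4.3) and (i).

(iv) By (ii), only sufficiency needs proof. Under (4.2) the relative lengths tend to $0$. For large $k$, the gaps with $2^{-k}<\epsilon\le2^{1-k}$ are consecutive. Let $N_k$ be their number. Each has $\log_2(b/a)\le2^{2-k}$, so their right endpoints meet at most $2+4N_k2^{-k}/k$ of the blocks $[2^{qk},2^{(q+1)k})$, $q\ge0$.

Those that end in the $q$-th block have length at most $2^{i+1}$, where $i=qk$. The ones among them that end in a given interval of length $2^i$ therefore have total length at most $3\cdot2^i$. So the gaps from this block form a piece of level $i$ with constant $6\cdot2^{-k}$. Only finitely many gaps have been left out, and hence
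$$\|\Gamma_S\|\le C+C\sum_k\bigl(2^{-k}+N_k4^{-k}/k\bigr).$$
This is finite by (4.2). ∎

Combining Proposition 4.1 with Theorem 3.5 gives the following examples.

1) *Squares and primes.* If $\ell=O(b^\theta)$ for some $\theta<1$, then (4.1) holds. So the primes are the support of a q.g.i.d. distribution, since Hoheisel (1930) proved such a bound for their gaps. By Corollary 3.6, each $\mathcal G_\lambda$ contains a distribution with support $\{0,1,4,9,\dots\}$. Such a distribution is indecomposable, although its $\lambda$-Poisson mixture is g.i.d. Indeed, if a convolution of two nondegenerate distributions has unbounded support, then some fixed positive difference occurs infinitely often in that support.

2) *The critical rate of growth.* For $x_n=\exp(n^\beta)$ with $0<\beta<1$ we have $\epsilon_n\sim\beta n^{\beta-1}$. For $\beta\ge1$, $\epsilon_n$ does not tend to $0$. So $\{x_n\}$ is the support of a q.g.i.d. distribution if and only if $\beta<1/2$. The set $\{\exp(\sqrt n/(\log n)^\alpha):n\ge2\}$ is such a support for every $\alpha>0$, although (4.1) fails when $\alpha\le1/2$.

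3) *The arrangement of the gaps matters.* For each large $p$, remove from $\mathbf R_+$ a number $M_p=\lceil p^{1/3}/\log p\rceil$ of disjoint open intervals of length $\ell_p=2^pp^{-2/3}$, with closures in $[2^p,2^{p+1})$. Wherever they are placed, $\sum\epsilon^2$ is comparable to $\sum1/(p\log p)=\infty$.

First place them side by side, separated by single points. For $i\le p$, any piece of level $i$ satisfies
$$\Gamma_i[2^p,2^{p+1})\le c_i\min(2^i+M_p\ell_p,\;M_p2^i)\le c_i\bigl(2^i+M_p\sqrt{2^i\ell_p}\bigr)\le2c_i2^{(p+i)/2}.$$
Hence $s_i\le Cc_i$. By (4.3), the set is not admissible.

Now space them evenly, with right endpoints $2^p(1+(j-\frac12)/M_p)$, $1\le j\le M_p$. For large $k$, divide the indices $8^k\le p<8^{k+1}$ into $O(8^k/k)$ runs of at most $k/2$ consecutive integers. If a run starts at $i$ and contains $p$, then $2^i\ge2^p/M_p$. An interval of length $2^i$ then contains at most $2^{i-p+1}M_p$ endpoints with index $p$, each of mass at most $2^pp^{-4/3}$. At most two values of $p$ from the run contribute to that interval. So the run forms a piece of level $i$ with constant $O(8^{-k}/k)$. The sum of these constants is $O(\sum k^{-2})$, and the set is admissible.

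Thus two sets can have the same number of gaps, of the same lengths, in every interval $[2^p,2^{p+1})$, while only one of them is the support of a q.g.i.d. distribution.

## 5. Comparison with quasi-infinite divisibility

By Theorem 3.5 and (4.2), the relative lengths of the gaps of a q.g.i.d. distribution tend to $0$. We show that this is special to the geometric case. A pgf that is positive at $0$ is i.d. exactly when it is compound Poisson. So, with $\mu$ as in (1.2), $F$ is $\lambda$-q.i.d. if and only if $\log U$ has nonnegative Taylor coefficients.

**Proposition 5.1.** For each $\lambda>0$ there is a $\lambda$-q.i.d. distribution whose support is unbounded and misses the intervals $(y_k/2,y_k)$ for some sequence $y_k\to\infty$. No q.g.i.d. distribution has this support.

**Proof:** By scaling we may take $\lambda=1$. Put $R_k=8+1/(k+1)$. We construct distributions $\mu_k$ whose series $U_k$ converge for $|z|<R_k$ and for which $\log U_k$ has nonnegative coefficients. These coefficients are then dominated by those of $U_k$, so $U_k$ has no zeros in that disc. Let $\mu_0$ be exponential with rate $9$.

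Given $\mu_{k-1}$, fix $R\in(R_k,R_{k-1})$ and let $y$ be a large integer. Let $\tilde\mu$ be the restriction of $\mu_{k-1}$ to $[0,y/2]$, with series $\tilde U$. For $|z|=r\le R$,
$$|U_{k-1}(z)-\tilde U(z)|\le e^{-(R-r)y/2}\int_{x>y/2}e^{Rx}\mu_{k-1}(dx).$$
The integral tends to $0$ as $y\to\infty$, and $1/U_{k-1}$ is bounded on $|z|\le R$. By Cauchy's estimate, for large $y$ the coefficients $v_n$ of $\log(\tilde U/U_{k-1})$ satisfy
$$|v_n|\le r^{-n}e^{-(R-r)y/2},\qquad0<r\le R.\tag{5.1}$$

Let $\Pi$ be $e^{-2y}$ times the distribution of $y+Z$, where $Z$ is exponential with rate $R_k$. Then
$$u_n(\Pi)=e^{-2y}\sum_{j=0}^n\frac{y^j}{j!}R_k^{\,j-n}.$$
We claim that $u_n(\Pi)\ge|v_n|$ for all $n\ge1$. If $n\ge4y$, the term $j=4y$ gives $u_n(\Pi)\ge e^{-2y}2^{4y}R_k^{-n}\ge R^{-n}$, and we use (5.1) with $r=R$. If $1\le n<4y$, then (5.1) with $r=2n/y$ gives
$$|v_n|\le e^{-4y}(e/2)^n(y/n)^n\le e^{-2y}y^n/n!\le u_n(\Pi).$$

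Define $\mu_k$ as the convolution of the normalized $\tilde\mu$ with the compound Poisson distribution that has Lévy measure $\Pi$. Then $U_k$ converges for $|z|<R_k$. By the claim, the coefficients of $\log U_k$ are at least those of $\log U_{k-1}$. Moreover, $\mu_k$ vanishes on $(y/2,y)$ and is a constant multiple of $\mu_{k-1}$ on $[0,y/2]$.

Since $\int e^x\Pi(dx)=O(e^{-y})$, we can choose $y=y_k>2y_{k-1}$ (with $y_0=1$) so large that
$$\int e^x\,|\mu_k-\mu_{k-1}|(dx)\le2^{-k}.$$
The $\mu_k$ then converge in this weighted norm to a distribution $\mu$ with $\int e^x\mu(dx)<\infty$ that vanishes on every $(y_k/2,y_k)$. All moments converge, so the coefficients of $\log U$ are at least those of $\log U_0$. In particular they are nonnegative, and $u_n(\mu)\ge9^{-n}$, so the support of $\mu$ is unbounded.

The distribution $e^x\mu(dx)/U(1)$ is therefore $1$-q.i.d. and has the required support. This support has infinitely many gaps with $\epsilon\ge1/2$, so it fails (4.2). The last assertion follows from Propositions 2.3 and 4.1(ii). ∎
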